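\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{\ensuremath{\boldsymbol{\mathcal{H}}}\!\!}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Hyp}[1]{$\mathcal{H}$\ref{#1}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{$\blacktriangleright$ #1}\ }
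\DeclareMathOperator{\Asc}{Asc}
\DeclareMathOperator{\Des}{Des}
\DeclareMathOperator{\dist}{dist}

\title{A Harnack Criterion for the Traps of\\ Biased Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In biased stochastic gradient descent (SGD), the mean direction is only required to have the size of the gradient and to make a uniformly acute angle with it. We ask which stationary points such a scheme can converge to. Consider a stationary point where an analytic loss has its first nonzero derivative at order $k$, learning rates proportional to $n^{-s}$ with $\frac12<s\leq\frac k{2k-1}$, and nondegenerate noise with locally bounded fourth moments. If a Harnack inequality bounds the ascent of the loss by its descent on all small balls near the point, then every biased scheme almost surely avoids the point. Otherwise, some scheme with Gaussian noise and an arbitrarily small relative bias converges to it with positive probability. This can happen at a strict maximum. The upper bound on $s$ is optimal for every $k$. For strict saddles of $C^2$ losses with {\L}ojasiewicz exponent $\beta$, avoidance holds for $\frac12<s<\frac{2\beta}{4\beta-1}$. Polynomial examples show that this threshold is sharp when $\beta=1-\frac1p$, $p=3,4,\dots$
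\end{abstract}

\section*{Introduction}

The quality of a model trained by SGD depends on which stationary point of the loss $F$ the iterates $(\theta_n)_{n\geq0}$ approach. A vanishing gradient does not tell a minimizer from a saddle or a maximizer. One usually counts on the noise to dislodge the iterates from unstable points. The classical theorems to this effect concern algorithms whose mean direction is a fixed smooth vector field. Preconditioning and inexact gradient evaluation produce mean directions that are merely correlated with the gradient, and that may depend on the whole past.

A standard model for such algorithms asks that the mean direction $b$ satisfy $b^\top\nabla F\geq\kappa\|\nabla F\|^2$ and $\|b\|\leq c\|\nabla F\|$~\cite{BT00,Dem+23}. Its convergence theory is well developed. For {\L}ojasiewicz landscapes and learning rates $\gamma_n=\gamma_1n^{-s}$, \cite{DK24} proves that bounded trajectories converge to a single stationary point when $s>\frac23$, under moment conditions on the noise. \cite{Lou24}, which is our starting point, allows H\"older gradients, describes the set of accumulation points, and obtains convergence rates. Neither work identifies the stationary points that can occur as limits.
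\medskip

The avoidance of linearly unstable equilibria goes back to~\cite{Pem90,BD96}, and is revisited and partly corrected in~\cite{RT23}. Sets of such equilibria are treated in~\cite{Ben16,Mer+20}, the former by means of a {\L}ojasiewicz inequality and an angle condition. \cite{Qiu+26} develops a pathwise approach that relaxes the excitation and smoothness assumptions. These arguments rest on an unstable linear part of the dynamics. A biased mean direction need not have any linear part, even at a strict saddle.

Less is known at degenerate saddles. \cite{Kar21} finds a critical learning rate exponent in dimension one. \cite{AHW25} shows by a blow-up that almost all gradient flow lines avoid a class of nonstrict saddles. For nonsmooth losses, \cite{Li26,LH26} exhibit nonminimizing points that attract the stochastic subgradient method. We know of no necessary and sufficient condition for avoidance that covers all analytic stationary points in every dimension.
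\medskip

We obtain such a condition for the class of biased schemes. Call $\theta_\star$ a \emph{Harnack point} if, for some constant $H$ and all small balls $B(\theta,r)$ near $\theta_\star$,
\begin{equation*}
\max_{B(\theta,r)}F-F(\theta)\leq H\Big(F(\theta)-\min_{B(\theta,r)}F\Big).
\end{equation*}
Let $k$ be the order of the first nonzero derivative of $F$ at the stationary point $\theta_\star$. Take $s\in(\frac12,1]$ and nondegenerate noise with locally bounded fourth moments. Our results are the following.
\begin{itemize}
\item Theorem~\ref{thm:avoid} shows that every biased scheme avoids a Harnack point of a $C^k$ loss with {\L}ojasiewicz exponent $\beta$, provided that $s$ is below an explicit threshold $s_\star(k,\beta)>\frac k{2k-1}$. The point need not be isolated, and its Hessian may vanish.
\item Corollary~\ref{crl:second} deduces that, on $C^2$ {\L}ojasiewicz landscapes with exponent $\beta$ at the strict saddles, bounded trajectories converge to second order stationary points when $\frac23<s<\frac{2\beta}{4\beta-1}$.
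\item Theorem~\ref{thm:main}, our main result, shows that for analytic losses and $s\leq\frac k{2k-1}$, a stationary point is avoided by all biased schemes if and only if it is a Harnack point. Every other stationary point attracts a scheme with Gaussian noise and an arbitrarily small, continuous, time-independent relative bias.
\item Theorem~\ref{thm:sharp} shows that $s_\star(k,\beta)$ is sharp for the polynomials $x^p-y^k$. Hence the bound $\frac k{2k-1}$ cannot be raised for any $k$.
\end{itemize}

Section~\ref{sec:SGD} sets up the framework, then states and discusses the results. Their proofs occupy Sections~\ref{sec:avoid}--\ref{sec:sharp}. Elementary facts are collected in Appendix~\ref{apx}.

\section{Biased Stochastic Gradient Descent}\label{sec:SGD}

Let $F\colon\R^m\to\R$ be of class $C^2$. Norms are Euclidean, $B(\theta,r)$ is a closed ball, and $\nabla^jF$ is the tensor of derivatives of order $j$. On a probability space with a filtration $(\cF_n)_{n\geq0}$, write $\E_n=\E[\,\cdot\,|\cF_n]$ and consider
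\begin{equation}\label{eq:SGD}
\theta_n=\theta_{n-1}-\gamma_n(b_n+\xi_n),\quad n\geq1.\tag{SGD}
\end{equation}
Here $\theta_0$ is $\cF_0$-measurable, $b_n$ is $\cF_{n-1}$-measurable and $\xi_n$ is $\cF_n$-measurable.

\begin{assumption}\label{asp:bias}
There exist $0<\kappa\leq c$ such that, for all $n\geq1$,
\begin{equation*}
b_n^\top\nabla F(\theta_{n-1})\geq\kappa\|\nabla F(\theta_{n-1})\|^2
\quad\text{and}\quad
\|b_n\|\leq c\|\nabla F(\theta_{n-1})\|.
\end{equation*}
\end{assumption}

This is the bias condition of~\cite{Lou24}, except that $b_n$ may depend on the past. It covers unbiased SGD, as well as $b_n=A_n\nabla F(\theta_{n-1})$ for predictable symmetric matrices $\kappa I\preceq A_n\preceq cI$.

\begin{assumption}\label{asp:noise}
$\E_{n-1}[\xi_n]=0$ and, for each compact set $\cK$, there exist $\lambda,\Lambda>0$ such that, for all $n\geq1$,
\begin{equation*}
\E_{n-1}[\xi_n\xi_n^\top]\succeq\lambda I
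\quad\text{and}\quad
\E_{n-1}[\|\xi_n\|^4]\leq\Lambda
\quad\text{on }\{\theta_{n-1}\in\cK\}.
\end{equation*}
\end{assumption}

Some excitation is needed, since a noiseless scheme started at a stationary point stays there. The lower bound can be enforced by injecting independent noise.

\begin{assumption}\label{asp:gamma}
$\gamma_n=\gamma_1n^{-s}$, with $\gamma_1>0$ and $s\in(\frac12,1]$.
\end{assumption}

We call $\theta_\star$ an \emph{$s$-trap} if $\Pb(\theta_n\to\theta_\star)>0$ for at least one scheme that satisfies \Hyp{asp:bias}--\ref{asp:gamma} with exponent $s$. Our constructions only use the following schemes.

\begin{example}\label{exp:gauss}
Let $\varepsilon\in(0,1)$. An \emph{$\varepsilon$-biased field} is a continuous map $b\colon\R^m\to\R^m$ such that $\|b-\nabla F\|\leq\varepsilon\|\nabla F\|$. Its \emph{Gaussian scheme} is \eqref{eq:SGD} with $b_n=b(\theta_{n-1})$ and with iid standard Gaussian $(\xi_n)_{n\geq1}$ independent of $\theta_0$. It satisfies \Hyp{asp:bias}, with $\kappa=1-\varepsilon$ and $c=1+\varepsilon$, and \Hyp{asp:noise}.
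\end{example}

The \emph{order} of a point $\theta_\star$ is the least $k\geq1$ such that $\nabla^kF(\theta_\star)\neq0$, it being understood that $F$ is $C^k$ nearby. The term of degree $k$ in the Taylor expansion is the \emph{leading form}. A \emph{strict saddle} is a stationary point whose Hessian has a negative eigenvalue. We say that $\beta\in(0,1)$ is a \emph{{\L}ojasiewicz exponent} at $\theta_\star$ if
\begin{equation}\label{eq:Loj}
|F(\theta)-F(\theta_\star)|^\beta\leq C\|\nabla F(\theta)\|
\end{equation}
for some $C>0$ and all $\theta$ near $\theta_\star$. Every larger $\beta<1$ is then one too. Such an exponent exists wherever $F$ is analytic~\cite{Loj65}.

\begin{definition}
The ascent and the descent of $F$ on a ball are
\begin{equation*}
\Asc_F(\theta,r)=\max_{B(\theta,r)}F-F(\theta)
\quad\text{and}\quad
\Des_F(\theta,r)=F(\theta)-\min_{B(\theta,r)}F.
\end{equation*}
A point is a \emph{Harnack point} if it has a neighborhood $\mathcal V$ such that, for some $H>0$,
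\begin{equation}\label{eq:Harnack}
\Asc_F(\theta,r)\leq H\Des_F(\theta,r)
\quad\text{whenever }B(\theta,r)\subset\mathcal V.
\end{equation}
\end{definition}

In other words, the nonnegative function $F-\min_{B(\theta,r)}F$ is bounded on the ball by a multiple of its value at the center. The next result, proved in Appendix~\ref{apx}, gives examples.

\begin{proposition}\label{prp:examples}
\begin{enumerate}[\bf(i)]
\item The following are Harnack points:
\begin{enumerate}[\bf a.]
\item nonstationary points and strict saddles;
\item stationary points whose leading form takes a negative value and has no stationary point other than $0$, such as the monkey saddle $x^3-3xy^2$;
\item the origin for a linear network loss $F(W_1,\dots,W_k)=f(W_k\cdots W_1)$ of any depth $k\geq2$ and any widths, if $f$ is $C^2$ and the matrix $\nabla f(0)$ has full rank.
\end{enumerate}
\item The following are not Harnack points:
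\begin{enumerate}[\bf a.]
\item stationary points of finite order whose leading form is nonnegative;
\item the origin for $F(x,y)=-(x^2-y^4)^2-y^8$, which is a strict global maximum of order $4$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{remark}\label{rmk:HN}
At a point of finite order, \eqref{eq:Harnack} amounts to saying that no nonconstant polynomial obtained as a limit of rescalings of $F$ near the point has a local minimum. In that form, it is the condition of Helffer and Nourrigat for maximal hypoellipticity~\cite{HN85}, which Helffer and Nier applied to Witten Laplacians~\cite{HN05}. The family of limiting polynomials, and the idea of an induction over it, come from that theory. Its estimates are $L^2$ estimates for a reversible diffusion. They are not available under \Hyp{asp:bias}--\ref{asp:noise}, and we replace them by a stopping time argument.
\end{remark}

\subsection{Avoidance Analysis}

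For $k\geq2$ and $\beta\in[1-\frac1k,1)$, define
\begin{equation}\label{eq:sstar}
s_\star(k,\beta)=\Big(1+\frac{(k-1)(2\beta-1)}{k\beta}\Big)^{-1}.
\end{equation}
As $\beta$ increases, $s_\star(k,\beta)$ decreases strictly from $\frac k{2k-2}$ toward $\frac k{2k-1}$.

Let $\cO_{k,\beta}$ be the set of Harnack points of order at most $k$, near which $F$ is $C^k$ and satisfies \eqref{eq:Loj}. It contains every nonstationary point near which $F$ is $C^k$. It is open, because \eqref{eq:Loj} forces nearby stationary points to share the value $F(\theta_\star)$. It increases with $\beta$, and we set $\cO_k=\bigcup_\beta\cO_{k,\beta}$. The next two results are proved in Section~\ref{sec:avoid}.

\begin{theorem}\label{thm:avoid}
Assume \Hyp{asp:bias}--\ref{asp:gamma}. Suppose either that $s<s_\star(k,\beta)$ and $\cO=\cO_{k,\beta}$, or that $s\leq\frac k{2k-1}$ and $\cO=\cO_k$. Then, for every compact set $\cK\subset\cO$, there exist $C,\delta>0$ such that
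\begin{equation}\label{eq:stay}
\Pb(\theta_n\in\cK\text{ for all }N\leq n\leq2N)\leq CN^{-\delta},\quad N\geq1.
\end{equation}
Consequently, almost every bounded trajectory has an accumulation point outside $\cO$, and the probability of converging to a point of $\cO$ is zero.
\end{theorem}

No continuity is asked of the mean direction or of the noise covariance, and the ratios $c/\kappa$ and $\Lambda/\lambda$ are arbitrary. For $\beta=1-\frac1k$, the threshold $\frac k{2k-2}$ is the one found in dimension one by~\cite{Kar21}. By Proposition~\ref{prp:examples}(i)c, the theorem applies for $s\leq\frac k{2k-1}$ to the origin of a linear network of depth $k$, with $f$ analytic and $\nabla f(0)$ of full rank. For $k\geq3$, this stationary point is not isolated and its Hessian is zero. Sampling noise vanishes there, so \Hyp{asp:noise} calls for injected noise.

\begin{corollary}\label{crl:second}
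Assume \Hyp{asp:bias}--\ref{asp:gamma}, and that $F$ has a {\L}ojasiewicz exponent at each stationary point.
\begin{enumerate}[\bf(i)]
\item If $s\leq\frac23$, almost every bounded trajectory accumulates at a stationary point with positive semidefinite Hessian. In particular, convergence to a strict saddle has probability zero.
\item If $\beta\in[\frac12,1)$ is a {\L}ojasiewicz exponent at every strict saddle and $\frac23<s<\frac{2\beta}{4\beta-1}$, almost every bounded trajectory converges to a stationary point with positive semidefinite Hessian.
\end{enumerate}
\end{corollary}

\subsection{Trap Analysis}

For analytic losses, the Harnack property is also necessary. The proofs are given in Section~\ref{sec:trap}.

\begin{theorem}\label{thm:main}
Let $F$ be analytic and nonconstant near a stationary point $\theta_\star$, let $k$ be the order of $\theta_\star$, and let $\frac12<s\leq\frac k{2k-1}$. The following are equivalent:
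\begin{enumerate}[\bf(i)]
\item $\theta_\star$ is an $s$-trap;
\item $\theta_\star$ is not a Harnack point;
\item for each $\varepsilon\in(0,1)$, there is an $\varepsilon$-biased field whose Gaussian scheme with learning rates $\gamma_1n^{-s}$ satisfies $\Pb(\theta_n\to\theta_\star)>0$, for every $\gamma_1>0$ and every initialization.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{crl:global}
Let $F$ be analytic on $\R^m$, with all stationary points of order at most $k$, where $k\geq2$. For instance, $F$ may be any nonconstant polynomial of degree at most $k$. Let $\frac12<s\leq\frac k{2k-1}$. Then the set of $s$-traps is the closed set $\mathcal T$ of points that are not Harnack points. Under \Hyp{asp:bias}--\ref{asp:gamma}, almost every bounded trajectory accumulates at a point of $\mathcal T$.
\end{corollary}

In this range, the set of traps thus depends neither on $s$ nor on the positive amount of bias that is tolerated. Being a trap is a worst case property: it does not mean that a given scheme, such as the unbiased one, is trapped.

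\begin{example}
Let $\frac12<s\leq\frac23$. An analytic stationary point with nonzero Hessian is an $s$-trap exactly when its Hessian is positive semidefinite. So the saddle of $x^2+y^3$ is a trap. The unbiased Gaussian scheme avoids it, by Theorem~\ref{thm:avoid} applied to the coordinate $y$. The more degenerate saddle of $x^3+y^3$ is avoided by all biased schemes for $\frac12<s<\frac34$.
\end{example}

\begin{example}
Let $\frac12<s\leq\frac47$. By Proposition~\ref{prp:examples}(ii)b, SGD with Gaussian noise and an arbitrarily small relative bias can converge to the strict global maximum of $-(x^2-y^4)^2-y^8$. Yet $F$ decreases along every solution of $\dot\theta=-b(\theta)$, so no solution started elsewhere tends to that point. The explanation is that a narrow valley runs along the $y$-axis up to the summit. The noise keeps the iterates on the walls of the valley, where the gradient is much larger than the slope of the floor. A small fraction of that gradient is enough to carry them uphill.
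\end{example}

A drift that turns noise into motion along a valley appears in~\cite{DK22}, where it prevents a diffusion from converging. Here we use it to force convergence to a prescribed point, along a valley whose depth vanishes at that point.

\subsection{Threshold Analysis}

When the learning rate decays faster, Harnack points can become traps. The next theorem is proved in Section~\ref{sec:sharp}.

\begin{theorem}\label{thm:sharp}
Let $p\geq k\geq2$ be integers with $p\geq3$, let $F(x,y)=x^p-y^k$ and $\beta=1-\frac1p$. The origin has order $k$ and belongs to $\cO_{k,\beta}$. For each $\varepsilon\in(0,1)$, there is a locally Lipschitz $\varepsilon$-biased field whose Gaussian scheme satisfies $\Pb(\theta_n\to0)>0$, for every $s\in(s_\star(k,\beta),1]$, every $\gamma_1>0$ and every initialization.
\end{theorem}

Letting $p\to\infty$ shows that the conclusion of Theorem~\ref{thm:main} fails, for some polynomial, whenever $k\geq2$ and $\frac k{2k-1}<s\leq1$. Taking $k=2$, an exponent $s\in(\frac12,1]$ makes all biased schemes avoid all analytic strict saddles if and only if $s\leq\frac23$.

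\begin{remark}
The constructions are local. Using a $C^2$ semialgebraic cutoff, the polynomial examples can be made equal to $\|\theta\|^2$ outside a ball, and the bias can be cut off too. The loss is then coercive, has a Lipschitz gradient, and is {\L}ojasiewicz by~\cite{Kur98}, as required in~\cite{Lou24}. The single-point convergence theorem of~\cite{Lou24} assumes $s>\frac34$, and $s_\star(2,\frac34)=\frac34$. Thus, for a loss equal to $x^4-y^2$ near the origin, the limit it provides can be a strict saddle for every exponent it allows.
\end{remark}

\section{Avoidance Proofs}\label{sec:avoid}

In all proofs, the value of $C>0$ may vary between occurrences, $c_0,c_1,\dots$ are positive constants local to the proof, and $\Delta v_n=v_n-v_{n-1}$.

Near a stationary point, a single step can raise $F$ on average. We therefore group the steps into blocks over which $F$ varies by the order of the learning rate $\gamma$. On such a block, $F/\gamma$ is close to a polynomial. The main task is to show that the blocks can be chosen so that $F$ decreases on average.
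\medskip

Fix $k\geq2$ and positive constants $H$, $\kappa\leq c$ and $\lambda\leq\Lambda$. For a $C^k$ function $\varphi$ and a point $x$ of order at most $k$, set
\begin{equation*}
\ell_\varphi(x)=\min_{1\leq j\leq k}\|\nabla^j\varphi(x)\|^{-1/j}
\quad\text{and}\quad
\varphi^x(z)=\varphi\big(x+\ell_\varphi(x)z\big)-\varphi(x).
\end{equation*}
Then $\ell_{\varphi^x}(0)=1$. Let $\mathcal P_H$ be the set of polynomials of degree at most $k$ that vanish at $0$ and satisfy \eqref{eq:Harnack} on every ball of $\R^m$. It is closed, so
\begin{equation*}
\cS_H=\{P\in\mathcal P_H\colon\ell_P(0)=1\}
\end{equation*}
is compact. If $0\neq P\in\mathcal P_H$, then $P^x\in\cS_H$ for all $x$. Moreover, the part of $P$ of top degree $d$ takes a negative value. Otherwise, as $r\to\infty$, $\Asc_P(0,r)$ would be of order $r^d$ while $\Des_P(0,r)=\mathrm O(r^{d-1})$.

Consider the cone $\mathcal C=\{(v,w)\in\R^m\times\R^m\colon v^\top w\geq\kappa\|v\|^2,\ \|w\|\leq c\|v\|\}$. An \emph{$(R,\eta)$-walk for $\varphi$} is an adapted sequence $(Z_n)_{n\geq0}$, on any filtered probability space, with $Z_0=0$ and with an $\cF_0$-measurable \emph{mesh} $h\in(0,\eta]$, such that for all $n\geq1$,
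\begin{equation}\label{eq:walk}
\begin{gathered}
\|\Delta Z_n\|\leq\eta,\qquad
\lambda hI\preceq\E_{n-1}[\Delta Z_n\Delta Z_n^\top]\preceq\Lambda hI,\\
\dist\big((\nabla\varphi(Z_{n-1}),-h^{-1}\E_{n-1}[\Delta Z_n]),\mathcal C\big)\leq\eta
\end{gathered}
\end{equation}
on $\{Z_0,\dots,Z_{n-1}\in B(0,R)\}$. The function $\varphi\in C^1(B(0,R))$ may be random if it is $\cF_0$-measurable. Two properties follow directly.
\begin{itemize}
\item \emph{Perturbation.} If $\|\nabla\varphi-\nabla\psi\|\leq\eta'$ on $B(0,R)$, then $Z$ is an $(R,\eta+\eta')$-walk for $\psi$.
\item \emph{Restarting.} Let $\sigma$ be a finite stopping time up to which $Z$ stays in $B(0,R)$. Let $\ell>0$ be $\cF_\sigma$-measurable, with $B(Z_\sigma,\ell R')\subset B(0,R)$. Then $(Z_{\sigma+n}-Z_\sigma)/\ell$ is an $(R',\eta(\ell\vee\ell^{-2}))$-walk for $\varphi(Z_\sigma+\ell\,\cdot)$, with mesh $h/\ell^2$, in the filtration $(\cF_{\sigma+n})_{n\geq0}$.
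\end{itemize}
We call a polynomial $\varphi$ with $\varphi(0)=0$ \emph{draining} if there exist $R\geq1$ and $\eta\in(0,1]$ such that every $(R,\eta)$-walk for $\varphi$ admits a stopping time $\tau$ with
\begin{equation}\label{eq:drain}
h\tau\leq R,\qquad\max_{n\leq\tau}\|Z_n\|\leq R,\qquad\E_0[\varphi(Z_\tau)]\leq-\eta.
\end{equation}
Since $\{\tau=0\}\in\cF_0$, the last inequality forces $\tau\geq1$.

\begin{lemma}\label{lmm:uniform}
Let $\cS\subset\cS_H$ be a compact set of draining polynomials. There exist $R\geq1$ and $\eta\in(0,1]$ with the following property. If $\varphi$ is $\cF_0$-measurable, vanishes at $0$, and lies within distance $\eta$ of $\cS$ in $C^1(B(0,R))$, then every $(R,\eta)$-walk for $\varphi$ admits a stopping time satisfying \eqref{eq:drain}.
\end{lemma}

\begin{proof}
By compactness, there are finitely many $P_i\in\cS$, with draining parameters $(R_i,\eta_i)$, such that each element of $\cS$ is within $\eta_i/4$ of some $P_i$ in $C^1(B(0,R_i))$. Take $R=\max_iR_i$ and $\eta=\min_i\eta_i/4$. Partition the probability space into $\cF_0$-measurable events, on the $i$-th of which $\varphi$ is within $\eta_i/2$ of $P_i$ in $C^1(B(0,R_i))$. Conditionally on that event, $Z$ is an $(R_i,\eta_i)$-walk for $P_i$. The corresponding stopping time satisfies $\E_0[\varphi(Z_\tau)]\leq-\eta_i/2$. Gluing these stopping times gives the result.
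\end{proof}

\begin{proposition}\label{prp:drain}
Every nonzero $P\in\mathcal P_H$ is draining.
\end{proposition}

\begin{proof}
We argue by induction on $d=\deg P$.

\step{Step 1. Degree one.}
Let $P(z)=v^\top z$, $R=2$ and $\tau=\inf\{n\colon\|Z_n\|>1\}\wedge\lfloor1/h\rfloor$. For small $\eta\leq\frac12$, \eqref{eq:walk} gives, on $\{n\leq\tau\}$,
\begin{equation*}
\E_{n-1}[v^\top\Delta Z_n]\leq-\tfrac\kappa2\|v\|^2h
\quad\text{and}\quad
\E_{n-1}\big[\|Z_n\|^2-\|Z_{n-1}\|^2\big]\leq Ch.
\end{equation*}
Either $\|Z_\tau\|>1$ or $h\tau\geq\frac12$, so $1\leq\E_0[\|Z_\tau\|^2+2h\tau]\leq(C+2)\E_0[h\tau]$. Hence $\E_0[P(Z_\tau)]\leq-\kappa\|v\|^2/(2C+4)$, which is at most $-\eta$ for small $\eta$.

\step{Step 2. Inner and outer points.}
Let $d\geq2$. Lemma~\ref{lmm:algebra} provides an orthogonal projection $\pi$ and a vector $v$ such that
\begin{equation*}
P(z)=Q(z)+v^\top z,\quad Q=P\circ\pi,
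\quad\text{and}\quad\ell_P(x)\to0\text{ as }\|\pi x\|\to\infty.
\end{equation*}
The polynomials $P$ and $Q$ have the same top degree part, so $Q$ is unbounded below.

Let $\cS$ be the compact set of elements of $\cS_H$ of degree less than $d$. They are draining by the induction hypothesis. Let $(R_1,\eta_1)$ be given by Lemma~\ref{lmm:uniform} for $\cS$. We have $P^x\in\cS_H$, and $\nabla^dP^x=\ell_P(x)^d\nabla^dP\to0$ as $\|\pi x\|\to\infty$. By compactness of $\cS_H$, the distance from $P^x$ to $\cS$ then tends to $0$. Choose $R_0$ such that, whenever $\|\pi x\|>R_0$,
\begin{equation}\label{eq:outer}
\dist_{C^1(B(0,R_1))}(P^x,\cS)\leq\eta_1,\qquad\ell_P(x)\leq1,\qquad\|v\|R_1\ell_P(x)\leq\eta_1/2.
\end{equation}
Call such points \emph{outer}, and the others \emph{inner}. Let $M<\infty$ be the supremum of $|Q|$ over the inner points. Fix $y=\pi y$ and $r\in(0,1]$ such that $Q\leq-M-1$ on $B(y,r)$.

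\step{Step 3. Blocks.}
Given an $(R,\eta)$-walk for $P$, we define stopping times $0=\tau_0\leq\dots\leq\tau_J$. Put $x=Z_{\tau_j}$, and let $\Delta P$ and $\Delta Q$ denote the increments of $P(Z)$ and $Q(Z)$ from $\tau_j$ to $\tau_{j+1}$.

If $x$ is outer, restart the walk with $\ell=\ell_P(x)$ and stop it as in Lemma~\ref{lmm:uniform}. By \eqref{eq:outer},
\begin{equation}\label{eq:block:out}
\E_{\tau_j}[\Delta P]\leq-\eta_1
\quad\text{and}\quad
\E_{\tau_j}[\Delta Q]\leq-\eta_1/2.
\end{equation}
If $x$ is inner, restart the walk with $\ell=1$ and stop it as in Lemma~\ref{lmm:hit}, with target $B(y-\pi x,r)$. The constants of that lemma do not depend on $x$, because $\nabla P(x+\cdot)=\nabla P(\pi x+\cdot)$ and $\|\pi x\|\leq R_0$. If the target is reached, then $\pi Z_{\tau_{j+1}}\in B(y,r)$. So, for a constant $p_0>0$,
\begin{equation}\label{eq:block:in}
\Pb\big(Q(Z_{\tau_{j+1}})\leq-M-1\,\big|\,\cF_{\tau_j}\big)\geq p_0.
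\end{equation}
In both cases, the duration $h(\tau_{j+1}-\tau_j)$, the displacement within the block, $|\Delta P|$ and $|\Delta Q|$ are bounded by a constant $C_0$ that does not depend on $J$, $R$ or $\eta$. The first $J$ blocks therefore remain in $B(0,C_0J)$, where $\ell_P$ is bounded away from $0$. Thus, for any given $J$, all these restarts meet the hypotheses of the two lemmas once $R$ is large enough and $\eta$ is small enough.

\step{Step 4. Few blocks are inner.}
Choose $a>0$ with $aC_0\leq1$ and $aC_0^2\leq\eta_1/2$. By \eqref{eq:block:out}, outer blocks satisfy $\E_{\tau_j}[\mathrm e^{a\Delta Q}]\leq1-a\eta_1/2+a^2C_0^2\leq1$. Let
\begin{equation*}
\Phi_j=1\wedge\exp\big(a(Q(Z_{\tau_j})+M)\big)\in[0,1].
\end{equation*}
On an outer block, $\E_{\tau_j}[\Phi_{j+1}]\leq\Phi_j$. On an inner block, $\Phi_j=1$, and \eqref{eq:block:in} gives $\E_{\tau_j}[\Phi_{j+1}]\leq\Phi_j-p_0(1-\mathrm e^{-a})$. Summing over $j$, the number $I_J$ of inner blocks satisfies $\E_0[I_J]\leq C_1\coloneqq1/(p_0(1-\mathrm e^{-a}))$, whatever $J$ is. Hence
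\begin{equation*}
\E_0[P(Z_{\tau_J})]\leq-\eta_1J+(\eta_1+C_0)C_1.
\end{equation*}
Choose $J$ so that the right hand side is at most $-1$, then $R\geq C_0J$ and $\eta$ as in Step 3.
\end{proof}

We now bound the time that a scheme with steps of order $\gamma$ can spend in a compact subset of $\cO_{k,\beta}$.

\begin{proposition}\label{prp:exit}
Let $\beta\in(1-\frac1k,1)$, $a\in(\frac12,1)$, and let $\cK\subset\cO_{k,\beta}$ be compact. There is $C>0$ such that the following holds for all small enough $\gamma>0$. Let $(\vartheta_n)_{n\geq0}$ be adapted and let $\zeta$ be a stopping time. Assume that, for all $n\geq1$, on $\{n\leq\zeta\}$, we have $\vartheta_{n-1}\in\cK$ and
\begin{equation}\label{eq:scheme}
\begin{gathered}
\|\Delta\vartheta_n\|\leq\gamma^a,\qquad
\lambda\gamma^2I\preceq\E_{n-1}[\Delta\vartheta_n\Delta\vartheta_n^\top]\preceq\Lambda\gamma^2I,\\
\dist\big((\nabla F(\vartheta_{n-1}),-\gamma^{-1}\E_{n-1}[\Delta\vartheta_n]),\mathcal C\big)\leq\gamma.
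\end{gathered}
\end{equation}
Then $\E[\zeta]\leq C\gamma^{-1/s_\star(k,\beta)}$.
\end{proposition}

\begin{proof}
\step{Step 1. Preliminaries.}
Let $\cK'\subset\cO_{k,\beta}$ be a compact neighborhood of $\cK$. By compactness, \eqref{eq:Harnack} holds with a single constant $H$ on all small balls centered in $\cK'$. Also, there are finitely many reals $y_i$ such that, on $\cK$,
\begin{equation}\label{eq:compact}
\max_{1\leq j\leq k}\|\nabla^jF\|\geq c_0
\quad\text{and}\quad
\|\nabla F\|\geq c_0\min_i|F-y_i|^\beta.
\end{equation}
After time $\zeta$, redefine the sequence by $\Delta\vartheta_n=-\gamma(\nabla F(\vartheta_{n-1})+\xi'_n)$. Here the $\xi'_n$ are vectors of independent symmetric signs, defined on an enlarged space. After adjusting $\kappa,c,\lambda,\Lambda$, and for small $\gamma$, \eqref{eq:scheme} now holds whenever $\vartheta_{n-1}\in\cK'$.

Put $g=\gamma^{1-1/k}$. For $\theta\in\cK$, let $\ell=\ell_{F/\gamma}(\theta)$, $\varphi=(F/\gamma)^\theta$ and
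\begin{equation}\label{eq:G}
G=\frac\gamma\ell=\max_{1\leq j\leq k}\gamma^{1-1/j}\|\nabla^jF(\theta)\|^{1/j}\geq\|\nabla F(\theta)\|\vee c_1g.
\end{equation}
In particular $\ell^k\leq C\gamma$. By uniform continuity of $\nabla^kF$ on $\cK'$,
\begin{equation*}
\nabla^k\varphi(z)-\nabla^k\varphi(0)=\frac{\ell^k}\gamma\big(\nabla^kF(\theta+\ell z)-\nabla^kF(\theta)\big)\to0
\quad\text{as }\gamma\to0,
\end{equation*}
uniformly for $\theta\in\cK$ and bounded $z$. Since $\ell_\varphi(0)=1$, any sequence of such functions with $\gamma\to0$ has a subsequence converging locally in $C^k$ to a polynomial $P$ with $\ell_P(0)=1$. The inequality \eqref{eq:Harnack} passes to the limit on every ball, so $P\in\cS_H$. Thus, for each $R$,
\begin{equation}\label{eq:blowup}
\sup_{\theta\in\cK}\dist_{C^1(B(0,R))}(\varphi,\cS_H)\to0\quad\text{as }\gamma\to0.
\end{equation}

\step{Step 2. Blocks.}
We construct stopping times with $\tau_0=0$, setting $\tau_{j+1}=\tau_j$ if $\tau_j\geq\zeta$. On $\{\tau_j<\zeta\}$, put $\theta=\vartheta_{\tau_j}\in\cK$. We shall find $\tau_{j+1}>\tau_j$ and an $\cF_{\tau_j}$-measurable $\mu>0$ such that $\Delta F=F(\vartheta_{\tau_{j+1}})-F(\theta)$ satisfies
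\begin{equation}\label{eq:block}
\E_{\tau_j}[\Delta F]\leq-c_2\mu,\quad
\E_{\tau_j}[(\Delta F)^2]\leq C\gamma\mu,\quad
\gamma(\tau_{j+1}-\tau_j)\big(g^2+\|\nabla F(\theta)\|^2\big)\leq C\mu.
\end{equation}

For a single step, Taylor's formula and \eqref{eq:scheme} give
\begin{equation*}
\E_{\tau_j}[\Delta F]\leq-\kappa\gamma\|\nabla F(\theta)\|^2+C\gamma^2,
\qquad
|\Delta F|\leq(\|\nabla F(\theta)\|+C\gamma^a)\|\Delta\vartheta_{\tau_j+1}\|.
\end{equation*}
Fix a large constant $K\geq1$. If $\|\nabla F(\theta)\|\geq K\sqrt\gamma$, then \eqref{eq:block} holds with $\tau_{j+1}=\tau_j+1$ and $\mu=\gamma\|\nabla F(\theta)\|^2$, because $g\vee\gamma^a\leq\sqrt\gamma$.

If $\|\nabla F(\theta)\|<K\sqrt\gamma$, then $G\leq C\sqrt\gamma$. Let $(R,\eta)$ be given by Lemma~\ref{lmm:uniform} for $\cS=\cS_H$, which is allowed by Proposition~\ref{prp:drain}. Set $Z_n=(\vartheta_{\tau_j+n}-\theta)/\ell$ and $h=G^2\leq C\gamma$. For small $\gamma$, we have $B(\theta,\ell R)\subset\cK'$. While $Z$ remains in $B(0,R)$, its increments are bounded by $\gamma^a/\ell\leq C\gamma^{a-1/2}$ and satisfy the second moment bounds in \eqref{eq:walk}. The distance in \eqref{eq:walk} is at most $\gamma/G\leq C\gamma^{1/k}$. So $Z$ is an $(R,\eta)$-walk for $\varphi$ when $\gamma$ is small. By \eqref{eq:blowup}, Lemma~\ref{lmm:uniform} yields $\tau_{j+1}$ with
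\begin{equation*}
\tau_{j+1}-\tau_j\leq R/G^2,\qquad\E_{\tau_j}[\Delta F]\leq-\eta\gamma,\qquad|\Delta F|\leq C\gamma.
\end{equation*}
In view of \eqref{eq:G}, this gives \eqref{eq:block} with $\mu=\gamma$.

\step{Step 3. Lyapunov function.}
Let $\epsilon=g^{1/\beta}$. Since $\beta>1-\frac1k$, we have $\gamma/\epsilon\to0$. Let $\Psi$ be a primitive of
\begin{equation*}
\Psi'(y)=\sum_i\big(\epsilon^2+(y-y_i)^2\big)^{-\beta}.
\end{equation*}
As $\beta>\frac12$, the oscillation of $\Psi$ on $\R$ is at most $C\epsilon^{1-2\beta}$. By \eqref{eq:compact}, $\Psi'(F(\theta))\geq c_3/(g^2+\|\nabla F(\theta)\|^2)$. Lemma~\ref{lmm:Psi} and \eqref{eq:block} then give, for small $\gamma$,
\begin{equation*}
\E_{\tau_j}\big[\Psi(F(\vartheta_{\tau_{j+1}}))\big]-\Psi(F(\theta))
\leq-\Big(c_2-\frac{C\gamma}\epsilon\Big)\mu\Psi'(F(\theta))
\leq-c_4\gamma\,\E_{\tau_j}[\tau_{j+1}-\tau_j].
\end{equation*}
Sum over $j<J$ and use $\tau_J\geq\zeta\wedge J$. This yields $\E[\zeta\wedge J]\leq C\gamma^{-1}\epsilon^{1-2\beta}=C\gamma^{-1/s_\star(k,\beta)}$. Let $J\to\infty$.
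\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avoid}]
A compact subset of $\cO_k$ lies in some $\cO_{k,\beta}$, and $\frac k{2k-1}<s_\star(k,\beta)$. It is thus enough to prove \eqref{eq:stay} in the first case. Increasing $\beta$ slightly, we may assume that $\beta>1-\frac1k$. Choose $a\in(\frac12,\frac23)$ with $4s(1-a)>1$.

For large $N$, let $\gamma=\gamma_N$ and $K=\gamma^{a-1}/2$. In the filtration $(\cF_{N+n})_{n\geq0}$, define
\begin{gather*}
\vartheta_0=\theta_N,\qquad
\Delta\vartheta_n=-\gamma_{N+n}\big(b_{N+n}+\xi_{N+n}\mathbf 1_{\|\xi_{N+n}\|\leq K}\big),\\
\zeta=N\wedge\inf\{n\geq0\colon\theta_{N+n}\notin\cK\}\wedge\inf\{n\geq1\colon\|\xi_{N+n}\|>K\}.
\end{gather*}
On $\{n\leq\zeta\}$, we have $\vartheta_{n-1}=\theta_{N+n-1}\in\cK$ and $\gamma/2\leq\gamma_{N+n}\leq\gamma$. By \Hyp{asp:noise}, the truncation changes the conditional mean of the noise by at most $\Lambda K^{-3}=\mathrm o(\gamma)$, and its second moments by at most $\Lambda K^{-2}=\mathrm o(1)$. Hence \eqref{eq:scheme} holds, with constants independent of $N$. By Proposition~\ref{prp:exit} and Markov's inequality, the probability in \eqref{eq:stay} is at most
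\begin{equation*}
\Pb(\zeta=N)+N\Lambda K^{-4}\leq CN^{s/s_\star(k,\beta)-1}+CN^{1-4s(1-a)}.
\end{equation*}
Both exponents are negative, which proves \eqref{eq:stay}.

It follows that $\Pb(\theta_n\in\cK\text{ for all large }n)=0$. Exhaust $\cO$ by an increasing sequence of compact subsets whose interiors cover $\cO$. A bounded trajectory with all its accumulation points in $\cO$ eventually stays in one of them, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:second}]
By Proposition~\ref{prp:examples}(i)a, a point outside $\cO_2$ is stationary and is not a strict saddle. Theorem~\ref{thm:avoid} then gives (i).

For (ii), we use the main theorem of~\cite{DK24}. For a {\L}ojasiewicz loss with locally Lipschitz gradient, under \Hyp{asp:bias} and \Hyp{asp:gamma} with $s>\frac23$, it gives almost sure convergence to a stationary point on the following event: the trajectory is bounded, and the noise is conditionally centered with bounded conditional moments of some order $q\geq2$, $q>\frac1{2s-1}$. By \Hyp{asp:noise}, it applies with $q=4$ to all bounded trajectories. Since $s_\star(2,\beta)=\frac{2\beta}{4\beta-1}$, the limit lies outside $\cO_{2,\beta}$, which contains all strict saddles.
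\end{proof}

\section{Trap Proofs}\label{sec:trap}

We take $\theta_\star=0$ and write $T_j(x)$ for the term of degree $j$ in the Taylor expansion of $F$ at $x$. The Harnack property can fail because the leading form $T_k(0)$ is nonnegative. The next lemma shows that the only other cause is a valley leading to the origin.

\begin{lemma}\label{lmm:valley}
Let $F$ be analytic near the stationary point $0$, of order $k$. Suppose that $0$ is not a Harnack point and that $T_k(0)$ takes a negative value. After an orthogonal change of coordinates, there exist
\begin{itemize}
\item a nonzero homogeneous polynomial $P\geq0$ on $\R^{m-1}$, of degree $d\geq2$;
\item exponents $\alpha>0$, $\rho>1$ and $\nu\in(0,1]$, with $\alpha+d\rho\leq k\rho$;
\item a $C^1$ map $\phi\colon(0,u_0]\to\R^{m-1}$, with $\phi(0+)=0$ and $\phi'(u)=\mathrm O(u^\nu)$;
\end{itemize}
such that, for $0<u\leq u_0$ and $z\in\R^{m-1}$ with $u^\rho\|z\|\leq u$,
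\begin{equation}\label{eq:valley}
\nabla F\big(\phi(u)+u^\rho z,u\big)=u^{\alpha+(d-1)\rho}\Big[\big(\nabla P(z),0\big)+\mathrm O\big(u^\nu(1+\|z\|)^k\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
\step{Step 1. A dominant term.}
There are balls $B(x_i,r_i)$ shrinking to $0$ on which the ratio of descent to ascent tends to $0$. Let $E_i=\max_{1\leq j\leq k}r_i^j\|T_j(x_i)\|\geq c_0r_i^k$. Along a subsequence, $(F(x_i+r_i\,\cdot)-F(x_i))/E_i$ converges uniformly on $B(0,1)$ to a nonzero polynomial. This polynomial vanishes at $0$ and is nonnegative on $B(0,1)$. Its nonzero homogeneous part of lowest degree $d$ is therefore nonnegative, and $d\geq2$.

Multiply the $r_i$ by factors that tend to $0$ slowly enough. We obtain triples $(x,r,\delta)$ tending to $0$, with $r,\delta>0$ and $T_d(x)\neq0$, such that
\begin{equation}\label{eq:dominant}
r^j\|T_j(x)\|\leq\delta r^d\|T_d(x)\|\quad(1\leq j\leq k,\ j\neq d),
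\qquad
\min_{B(0,1)}T_d(x)\geq-\delta\|T_d(x)\|.
\end{equation}
If $d=k$, passing to the limit would give $T_k(0)\geq0$. So $d<k$, and $T_d(x)\neq0$ implies $x\neq0$.

\step{Step 2. Curve selection.}
These conditions are semialgebraic in $r$, $\delta$ and the derivatives of $F$ at $x$. They therefore define a semianalytic set of triples with $0$ in its closure. By the curve selection lemma~\cite{Loj65,BM88}, there is an analytic curve $t\mapsto(x,r,\delta)(t)$ that equals $0$ at $t=0$ and lies in this set for small $t>0$.

Choose coordinates so that $x/\|x\|$ tends to the last basis vector $e_m$, and take $u=x_m$ as the parameter. Analytic functions of $t$ become convergent Puiseux series in $u$. Hence, for some $\alpha,\rho>0$ and $\nu\in(0,1]$,
\begin{equation*}
x(u)=(\phi(u),u),\quad\phi'(u)=\mathrm O(u^\nu),\quad r=\Theta(u^\rho),\quad\delta=\mathrm O(u^\nu),\quad T_d(x(u))=u^\alpha\big(P+\mathrm O(u^\nu)\big),
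\end{equation*}
where $P$ is a nonzero form of degree $d$ on $\R^m$. By \eqref{eq:dominant}, $P\geq0$. Since $T_d(x)=\mathrm O(\|x\|^{k-d})$, we have $\alpha\geq k-d$. The case $j=k$ of \eqref{eq:dominant} gives $k\rho\geq\nu+d\rho+\alpha$. Together, these inequalities give $\rho>1$.

\step{Step 3. Invariance along the curve.}
The case $j=d-1$ of \eqref{eq:dominant} gives $\nabla^{d-1}F(x(u))=\mathrm O(u^{\alpha+\rho})$. Differentiating this Puiseux series, we find
\begin{equation*}
\nabla^dF(x(u))[x'(u),\,\cdot\,]=\mathrm O(u^{\alpha+\rho-1})=\mathrm o(u^\alpha).
\end{equation*}
As $x'(u)\to e_m$, we get $\partial_mP=0$. So $P$ only depends on the first $m-1$ variables. Finally,
\begin{equation*}
\nabla F(x(u)+u^\rho z)=\sum_{j=1}^ku^{(j-1)\rho}\,\nabla\big(T_j(x(u))\big)(z)+\mathrm O(u^{k\rho}\|z\|^k).
\end{equation*}
By \eqref{eq:dominant}, the terms with $j\neq d$ and the remainder are absorbed by the error in \eqref{eq:valley}.
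\end{proof}

The valley gets shallower toward the origin, so the iterates must advance at the pace at which the noise decreases. A time-independent field has no access to $n$. Our field uses the distance to the floor of the valley instead. It pushes toward the origin when that distance is small, and away from the origin when it is large.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iii) implies (i). An analytic Harnack point of order $k$ belongs to $\cO_k$, so (i) implies (ii) by Theorem~\ref{thm:avoid}. We prove that (ii) implies (iii).

\step{Step 1. The field.}
We take $b=\nabla F+\varepsilon\|\nabla F\|\,\mathbf n$, where $\mathbf n$ is continuous on $\R^m\setminus\{0\}$ and $\|\mathbf n\|\leq1$. As $\nabla F(0)=0$, this is an $\varepsilon$-biased field.

Suppose first that $T_k(0)$ takes a negative value, and use Lemma~\ref{lmm:valley}. Write points as $\theta=(\phi(u)+w,u)$, and let the superscript $\perp$ select the first $m-1$ coordinates of a vector. Let $\chi\colon\R_+\to[-1,1]$ be continuous, equal to $1$ on $[0,1]$ and to $-1$ on $[2,\infty)$. Set
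\begin{equation*}
\mathbf n(\theta)=\frac12\Big(\frac w{\|w\|\vee u^{2\rho}},\ \chi\Big(\frac{\|w\|}{u^\rho}\Big)\Big)
\quad\text{for }0<u\leq u_0,\ \|w\|\leq u.
\end{equation*}
This region is closed in $\R^m\setminus\{0\}$, and we extend $\mathbf n$ by Tietze's theorem. Put $\bar u_n=\gamma_n^{1/(\alpha+d\rho)}$ and $\ell_n=\bar u_n^\rho$.

If $T_k(0)\geq0$, take instead $P=T_k(0)$, $w=\theta$, $\mathbf n(\theta)=\theta/(2\|\theta\|)$ and $\ell_n=\gamma_n^{1/k}$. The proof below then applies with $\perp$ selecting all coordinates, with $v=v_0=1$ and $\alpha=0$, and with everything that concerns $u$, $\bar u$ or $\phi$ deleted.

\step{Step 2. Scales and epochs.}
Let $G_n=\gamma_n/\ell_n$. For large $n$, we have $\gamma_n^{1-1/k}\leq G_n\leq\gamma_n^{1/2}$. The assumption $s\leq\frac k{2k-1}$ gives
\begin{equation}\label{eq:speed}
nG_n^2\geq c_0n^{1/(2k-1)}
\quad\text{and}\quad
n\gamma_nG_n\geq c_0.
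\end{equation}
Let $L_n=\lfloor n^\iota\rfloor$. The small constants $\iota>0$ and $v_0\in(0,1]$ are fixed below. Define
\begin{align*}
\cW_n&=\{\|w\|\leq L_n\ell_n,\ v_0\bar u_n\leq u\leq3L_n\bar u_n\},\\
\cW_n^+&=\{\|w\|\leq2L_n\ell_n,\ \tfrac12v_0\bar u_n\leq u\leq4L_n\bar u_n\}.
\end{align*}
Fix a large $n$ and drop the index from $\bar u,\ell,G,L$. Use the rescaled coordinates $W=w/\ell$ and $v=u/\bar u$. Let
\begin{equation*}
\delta_n=\bar u^\nu+\bar u^{\rho-1}+\ell+G+(nG^2)^{-1},
\end{equation*}
which is bounded by a negative power of $n$. We apply \eqref{eq:valley} and the homogeneity of $P$, or Taylor's formula if $T_k(0)\geq0$. For an exponent $q$ that only depends on $F$, this gives, on $\cW_n^+$,
\begin{equation}\label{eq:approx}
\frac{\nabla F}G=\big(v^\alpha\nabla P(W),0\big)+\mathrm O(L^q\delta_n)
\quad\text{and}\quad
\frac{\|\nabla F\|}G\leq CL^q.
\end{equation}
Fix $\iota$ so small that $L^{q+2}\delta_n\to0$. Then $\cW_n^+$ shrinks to the origin, and it lies in the region where \eqref{eq:valley} holds. All the $\mathrm o(\cdot)$ terms below have deterministic bounds, uniform in the running index, as $n\to\infty$.

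Let $M=\lceil G^{-2}\rceil$ and $n'=n+LM$. The \emph{epoch} $(n,n']$ consists of $L$ consecutive blocks of $M$ steps. We have $(n'-n)/n\leq2L/(nG^2)\to0$. For $j$ in the epoch, set
\begin{equation*}
h_j=\frac{\gamma_jG}\ell=\frac{1+\mathrm o(1)}M,\qquad
a_j=\frac{\|\nabla F(\theta_{j-1})\|}G,\qquad
S_j=-\frac1\ell\sum_{n<i\leq j}\gamma_i\xi_i.
\end{equation*}
Thus $\Delta\theta_j/\ell=-h_jb(\theta_{j-1})/G+\Delta S_j$ and $\sum_jh_j\leq2L$. The increments $\Delta S_j$ are independent centered Gaussian vectors with covariance $(1+\mathrm o(1))M^{-1}I$.

\step{Step 3. Typical noise.}
Apply Lemma~\ref{lmm:ball} to a nonzero partial derivative of $P$. It gives $r,c_1>0$ such that, for every $x$, there is $y\in B(0,1)$ with
\begin{equation}\label{eq:ball}
\|\nabla P\|\geq c_1\quad\text{on }B(x+y,3r).
\end{equation}
Call a block $(i,i+M]$ \emph{rich} if, for every $y$ in the unit ball of $\R^m$, at least $t_0M$ indices $j\in[i,i+M)$ satisfy $\|S_j-S_i-y\|\leq r$.

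For a small enough $t_0>0$, each block is rich with probability at least a constant $p_0>0$. To see this, fix a Lipschitz path on $[0,2]$ that starts at $0$ and passes within $r/3$ of every point of the unit ball before time $\frac12$. A Brownian motion stays within $r/3$ of this path with positive probability. The sequence $(S_j-S_i)_j$ is a Brownian motion sampled with spacings $(1+\mathrm o(1))/M$, and the claim follows.

Let $\mathcal E_n$ be the event that $\max_j\|S_j\|\leq L^{2/3}$ and that at least $p_0L/2$ blocks are rich. The blocks are independent. By the Gaussian maximal inequality and Hoeffding's inequality, $\Pb(\mathcal E_n^c)\leq C\exp(-L_n^{1/3}/C)$, which is summable in $n$. Steps 4--6 show that, for large $n$,
\begin{equation}\label{eq:claim}
\text{on }\mathcal E_n\cap\{\theta_n\in\cW_n\},\quad
\theta_j\in\cW_n^+\text{ for }n\leq j\leq n',
\quad\text{and}\quad\theta_{n'}\in\cW_{n'}.
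\end{equation}

\step{Step 4. Confinement during the epoch.}
Consider the indices $j\leq n'$ up to and including the first exit from $\cW_n^+$, if there is one. By \eqref{eq:approx}, $\|\theta_j-\theta_n\|\leq CL^{q+1}\ell$. Hence
\begin{equation*}
v_j=v_n+\mathrm o(1)
\quad\text{and}\quad
\|\phi(u_j)-\phi(u_n)\|\leq C(L\bar u)^\nu L^{q+1}\ell=\mathrm o(\ell).
\end{equation*}
Therefore
\begin{equation}\label{eq:Y}
W_j=Y_j+S_j^\perp+\mathrm o(1),
\quad\text{where}\quad
Y_j=W_n-\sum_{n<i\leq j}h_i\frac{b^\perp(\theta_{i-1})}G.
\end{equation}
Note that $\|\Delta Y_j\|\leq2h_ja_j=\mathrm o(1)$.

Suppose that $\|Y_{j-1}\|\geq L/4$. By \eqref{eq:Y}, the unit vectors along $Y_{j-1}$ and $W_{j-1}$ differ by $\mathrm o(1)$. Also $\|w_{j-1}\|\geq\ell\geq u_{j-1}^{2\rho}$, so $\mathbf n^\perp(\theta_{j-1})=W_{j-1}/(2\|W_{j-1}\|)$. Euler's identity gives $W^\top\nabla P(W)=dP(W)\geq0$. By \eqref{eq:approx}, the component of $b^\perp(\theta_{j-1})/G$ along $Y_{j-1}$ is thus at least $(\frac\varepsilon2-\mathrm o(1))a_j-\mathrm o(1)$. Using $\|Y+D\|\leq\|Y\|+Y^\top D/\|Y\|+\|D\|^2/(2\|Y\|)$, we obtain
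\begin{equation}\label{eq:radial}
\|Y_j\|\leq\|Y_{j-1}\|-h_j\Big(\frac\varepsilon4a_j-\mathrm o(1)\Big)
\quad\text{if }\|Y_{j-1}\|\geq\frac L4.
\end{equation}
As $\|Y_n\|\leq L$ and $\sum_jh_j\leq2L$, it follows that $\|Y_j\|$ and $\|W_j\|$ are at most $L+\mathrm o(L)$. Together with $v_j=v_n+\mathrm o(1)$, this rules out an exit from $\cW_n^+$.

\step{Step 5. The noise sustains the gradient.}
Let $(i,i+M]$ be a rich block and $A=\sum_{i<j\leq i+M}h_ja_j$. Suppose that $A\leq r/2$. By \eqref{eq:Y}, $\|W_j-W_i-(S_j-S_i)^\perp\|\leq2r$ throughout the block. Take $y$ as in \eqref{eq:ball} for $x=W_i$. At least $t_0M$ indices $j\in[i,i+M)$ then satisfy $W_j\in B(W_i+y,3r)$, and hence $a_{j+1}\geq c_1v_j^\alpha-\mathrm o(1)$.

Whether or not $A\leq r/2$, we conclude that $A\geq c_2(1\wedge v_n)^\alpha$ for large $n$. Summing over the rich blocks,
\begin{equation}\label{eq:sustain}
\sum_{n<j\leq n'}h_ja_j\geq c_3(1\wedge v_n)^\alpha L,
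\end{equation}
where $c_3$ does not depend on $v_0$.

\step{Step 6. Position at the end of the epoch.}
If $\|Y_{j-1}\|\geq L/4$ throughout the epoch, \eqref{eq:radial} and \eqref{eq:sustain} give $\|Y_{n'}\|\leq(1-\frac\varepsilon4c_3v_0^\alpha+\mathrm o(1))L$. Otherwise, applying \eqref{eq:radial} after the last passage below $L/4$ gives $\|Y_{n'}\|\leq L/4+\mathrm o(L)$. Since $L_{n'}\geq L$ and $\ell_{n'}\sim\ell$, both cases yield $\|w_{n'}\|\leq L_{n'}\ell_{n'}$.

For the last coordinate, \eqref{eq:approx} gives
\begin{equation}\label{eq:long}
\frac{u_{n'}-u_n}\ell=-\frac\varepsilon2\sum_{n<j\leq n'}h_ja_j\chi_j+\mathrm o(L),
\quad\text{where}\quad
\chi_j=\chi\Big(\frac{\|W_{j-1}\|}{v_{j-1}^\rho}\Big).
\end{equation}
Recall that $u_{n'}=u_n+\mathrm o(\bar u)$ and $\bar u_{n'}\sim\bar u$. So the bound $u_{n'}\geq v_0\bar u_{n'}$ only needs a proof when $v_n\leq2v_0$, and the bound $u_{n'}\leq3L_{n'}\bar u_{n'}$ only when $v_n\geq2L$.

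Let $v_n\leq2v_0$. Then $\chi_j=-1$ unless $\|W_{j-1}\|\leq2(3v_0)^\rho$. In the latter case, \eqref{eq:approx} gives $a_j\leq C_0v_0^{\alpha+(d-1)\rho}$ for large $n$, with $C_0$ independent of $v_0$. By \eqref{eq:sustain},
\begin{equation*}
-\sum_jh_ja_j\chi_j\geq v_0^\alpha\big(c_3-4C_0v_0^{(d-1)\rho}\big)L.
\end{equation*}
We fix $v_0$ so that the right hand side is positive. Then \eqref{eq:long} gives $u_{n'}\geq u_n\geq v_0\bar u_{n'}$.

Let $v_n\geq2L$. As $\rho>1$, we have $v_{j-1}^\rho\geq2L$, so $\chi_j=1$ for all $j$. By \eqref{eq:sustain} and \eqref{eq:long}, $u_{n'}\leq3L\bar u-\frac\varepsilon4c_3L\ell$. On the other hand, \eqref{eq:speed} gives
\begin{equation*}
3L(\bar u-\bar u_{n'})\leq\frac{CL^2\bar u}{nG^2}=L\ell\,\frac{CL\bar u}{n\gamma_nG}=\mathrm o(L\ell).
\end{equation*}
Hence $u_{n'}\leq3L_{n'}\bar u_{n'}$, and \eqref{eq:claim} is proved.

\step{Step 7. Conclusion.}
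Choose $N$ so large that \eqref{eq:claim} holds for all $n\geq N$ and that $\mathcal E=\bigcap_{n\geq N}\mathcal E_n$ has probability at least $\frac12$. The event $\mathcal E$ is independent of $\theta_N$. Since $\xi_N$ is Gaussian and $\cW_N$ has nonempty interior, $\Pb(\theta_N\in\cW_N)>0$. On $\mathcal E\cap\{\theta_N\in\cW_N\}$, we apply \eqref{eq:claim} to consecutive epochs. The sets $\cW_n^+$ shrink to the origin, so $\theta_n\to0$ on this event.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:global}]
Here $\cO_k=\R^m\setminus\mathcal T$. Theorem~\ref{thm:avoid} gives the last assertion, and shows that all $s$-traps lie in $\mathcal T$. A point of $\mathcal T$ is stationary, of some order $j\leq k$. As $s\leq\frac k{2k-1}\leq\frac j{2j-1}$, it is an $s$-trap by Theorem~\ref{thm:main}.
\end{proof}

\section{Threshold Proofs}\label{sec:sharp}

On $x^p-y^k$, the iterates can slide slowly toward the origin along the positive $x$-axis. We divert a fraction of the gradient in $x$ to hold them near that axis. This restoring force overcomes the noise when $s>s_\star(k,\beta)$.

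\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\step{Step 1. Geometry.}
The origin has order $k$. Near it, $|F|^\beta\leq|x|^{p-1}+|y|^{k-1}$, which gives \eqref{eq:Loj}. The ascent on a small ball $B((x,y),r)$ is at most $Cr(|x|^{p-1}+|y|^{k-1}+r^{k-1})$. Moving $y$ by $r$ in a suitable direction lowers $F$ by at least $c_0r(|y|+r)^{k-1}$. If $|x|\geq r$, moving $x$ by $r$ lowers $F$ by at least $c_0r|x|^{p-1}$. If $|x|<r$, then $|x|^{p-1}\leq r^{k-1}$. This proves \eqref{eq:Harnack}, so $0\in\cO_{k,\beta}$.

\step{Step 2. The field.}
Let $\sigma=\frac{p-1}{k-1}\in[1,p-1]$. Choose $\delta\in(0,\frac1{12}]$ such that
\begin{equation}\label{eq:delta}
k(3\delta)^{k-1}+2\delta\sigma p\leq\tfrac12\varepsilon p\,4^{1-p}.
\end{equation}
Let $[t]=(-1)\vee(t\wedge1)$. Set $b=\nabla F$ for $x\leq0$, and
\begin{equation*}
b(x,y)=\nabla F(x,y)+\Big(0,\ \varepsilon p\,x^{p-1}\Big[\frac y{\delta(x/4)^\sigma}\Big]\Big)\quad\text{for }x>0.
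\end{equation*}
This is an $\varepsilon$-biased field. The partial derivatives of the added term are $\mathrm O(x^{p-2})$ and $\mathrm O(x^{p-1-\sigma})$, so $b$ is locally Lipschitz.

\step{Step 3. Typical noise.}
Define
\begin{equation*}
\bar x_n=\Big(p(p-2)\sum_{j\leq n}\gamma_j\Big)^{-1/(p-2)},
\qquad
d_n=\bar x_{n-1}-\bar x_n\sim p\gamma_n\bar x_n^{p-1}.
\end{equation*}
The condition $s>s_\star(k,\beta)$ reads $s>(1-s)\frac{p-1+\sigma}{p-2}$. It implies that $\gamma_n\bar x_n^{1-p}\leq Cn^{-\nu}\bar x_n^\sigma$ for some $\nu>0$. For large $i<j$, we also have
\begin{equation}\label{eq:sigma}
\bar x_i^\sigma\leq\bar x_j^\sigma+\sigma(\bar x_i-\bar x_j).
\end{equation}

Fix $\eta>0$. We claim that, with probability tending to $1$ as $N\to\infty$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{i<l\leq j}\gamma_l\xi_l\Big\|\leq\eta\big(\bar x_j^\sigma+\bar x_i-\bar x_j\big)
\quad\text{for all }N\leq i<j.
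\end{equation}
By Gaussian tails and a union bound, with probability tending to $1$, the left hand side is at most $(\ln i)(\sum_{i<l\leq j}\gamma_l^2)^{1/2}$ whenever $N\leq i<j\leq2i$. For such pairs, $\sum_{i<l\leq j}\gamma_l^2\leq Ci^{-\nu}\bar x_i^\sigma(\bar x_i-\bar x_j)$. For any $\eta'>0$, the left hand side is thus at most
\begin{equation*}
\eta'(\bar x_i-\bar x_j)+\frac C{\eta'}(\ln i)^2i^{-\nu}\bar x_i^\sigma.
\end{equation*}
Cutting a general interval $(i,j]$ at $2i,4i,\dots$ gives the bound $\eta'(\bar x_i-\bar x_j)+\eta'\bar x_i^\sigma$ for large $N$. By \eqref{eq:sigma}, the choice $\eta'=\eta/(1+\sigma)$ yields \eqref{eq:noise}.

\step{Step 4. Barriers.}
Write $\theta_n=(x_n,y_n)$, and let $q_n$ be any of the four sequences
\begin{equation*}
x_n-3\bar x_n,\qquad\tfrac13\bar x_n-x_n,\qquad y_n-2\delta\bar x_n^\sigma,\qquad-y_n-2\delta\bar x_n^\sigma.
\end{equation*}
Write $\Delta q_n=D_n+e_n$, where $e_n$ is a coordinate of $\pm\gamma_n\xi_n$. Let $n$ be large, and suppose that all four sequences are at most $\delta\bar x_{n-1}^\sigma$ at time $n-1$. Then
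\begin{equation}\label{eq:box}
\tfrac14\bar x_{n-1}\leq x_{n-1}\leq4\bar x_{n-1}
\quad\text{and}\quad
|y_{n-1}|\leq3\delta\bar x_{n-1}^\sigma,
\end{equation}
so $|D_n|\leq Cd_n$.

If moreover $q_{n-1}>0$, then $D_n\leq-c_1d_n$. Indeed, $D_n/d_n$ is at most $3-3^{p-1}+\mathrm o(1)$ for the first sequence, and at most $3^{1-p}-\frac13+\mathrm o(1)$ for the second. For the last two, the bracket in the definition of $b$ equals the sign of $y_{n-1}$. Therefore
\begin{equation*}
D_n\leq\gamma_n\bar x_{n-1}^{p-1}\big(k(3\delta)^{k-1}-\varepsilon p\,4^{1-p}\big)+2\delta\sigma d_n,
\end{equation*}
and \eqref{eq:delta} applies.

Take $2\eta=\delta\wedge c_1$ and $N$ large. The condition that all four sequences be negative at time $N$ defines a nonempty open set of values of $\theta_N$. It has positive probability, and is independent of \eqref{eq:noise}. Suppose that both hold. Assume, for a contradiction, that there is a first time $j>N$ at which one of the sequences satisfies $q_j>\delta\bar x_j^\sigma$. Let $i\in[N,j)$ be the last time before $j$ at which $q_i\leq0$. Then
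\begin{equation*}
q_j\leq Cd_{i+1}-c_1(\bar x_i-\bar x_j)+\eta\big(\bar x_j^\sigma+\bar x_i-\bar x_j\big).
\end{equation*}
Since $d_{i+1}=\mathrm o(\bar x_i^\sigma)$, \eqref{eq:sigma} bounds the first term by the last one. Hence $q_j\leq2\eta\bar x_j^\sigma\leq\delta\bar x_j^\sigma$, a contradiction. So \eqref{eq:box} holds for all $n>N$, and $\theta_n\to0$.
\end{proof}

\section*{Conclusion}

For an analytic stationary point of order $k$, nondegenerate noise and learning rates $\gamma_1n^{-s}$ with $\frac12<s\leq\frac k{2k-1}$, the Harnack inequality \eqref{eq:Harnack} decides whether some biased scheme can converge to the point. Stability of the mean dynamics does not decide it: a strict maximum can be a trap, while a monkey saddle cannot. On $C^2$ {\L}ojasiewicz landscapes with exponent $\beta$ at the strict saddles, the window $\frac23<s<\frac{2\beta}{4\beta-1}$ gives bounded trajectories both single-point convergence and second order stationarity, for every bias satisfying \Hyp{asp:bias}.

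We have not treated the critical exponent $s=s_\star(k,\beta)$. For $s>\frac k{2k-1}$, our results give a sufficient condition for avoidance and matching examples, but no classification. The traps of unbiased SGD form a subset of those studied here, and our criterion does not identify that subset.

\appendix
\section{Ancillary Results}\label{apx}

\begin{proof}[Proof of Proposition~\ref{prp:examples}]
\noindent{\bf(i)a.} Near a nonstationary point, ascent and descent are both of order $r$. Near a strict saddle, $\|\nabla^2F\|\leq L$ and $e^\top\nabla^2F\,e\leq-c_0$ for some $L>0$ and some unit vector $e$. Moving along $e$ or $-e$ gives $\Des_F(\theta,r)\geq c_0r^2/2$. Moving against the gradient gives $\Des_F(\theta,r)\geq r\|\nabla F(\theta)\|-Lr^2/2$. Hence
\begin{equation*}
\Asc_F(\theta,r)\leq r\|\nabla F(\theta)\|+Lr^2/2\leq(1+2L/c_0)\Des_F(\theta,r).
\end{equation*}

\noindent{\bf(i)b.} Let the point be $0$, with $F(0)=0$. Nearby, $\|\nabla F(\theta)\|\geq c_0\|\theta\|^{k-1}$ and $\|\nabla^jF(\theta)\|\leq C\|\theta\|^{k-j}$ for $0\leq j\leq2$. Thus $\Asc_F(\theta,r)\leq Cr(\|\theta\|+r)^{k-1}$. Let $e$ be a unit vector where the leading form is negative, and let $A\geq2$ be a large constant. If $r\geq A\|\theta\|$, the ball contains $re/2$, so $\Des_F(\theta,r)\geq c_1r^k$. Otherwise, moving against the gradient by a small fixed fraction of $r$ gives $\Des_F(\theta,r)\geq c_1r\|\theta\|^{k-1}$. Both cases yield \eqref{eq:Harnack}.
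\medskip

\noindent{\bf(i)c.} Up to transposition, $\nabla f(0)$ is injective. Let $\Pi(W)=W_k\cdots W_1$ and $B=B(W,r)\subset B(0,\varrho)$, with $\varrho$ small. Put $A=\nabla f(\Pi(W))$ and $h=\langle A,\Pi(\cdot)\rangle$. The polynomial $h$ is multilinear, hence harmonic.

On the space of harmonic polynomials of degree at most $k$ vanishing at $0$, the descent on $B(0,1)$ is continuous and positively homogeneous. By the mean value property, it is positive at every nonzero element. It therefore dominates any norm. After translation and scaling,
\begin{equation*}
\Des_h(W,r)\geq c_0r\max_B\|\nabla h\|\geq c_0\Asc_h(W,r).
\end{equation*}
Let $S=\max_{W'\in B}\|W'_{k-1}\cdots W'_1\|$. The gradient of $h$ in its last argument is $A(W'_{k-1}\cdots W'_1)^\top$, and $A$ is uniformly injective. So $\Des_h(W,r)\geq c_1rS$. On $B$, we have $\|\Pi-\Pi(W)\|\leq(Cr)\wedge(2\varrho S)$. Hence, for small $\varrho$,
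\begin{equation*}
|F-F(W)-h+h(W)|\leq C\|\Pi-\Pi(W)\|^2\leq C\varrho rS\leq\tfrac12\Des_h(W,r)\quad\text{on }B,
\end{equation*}
and \eqref{eq:Harnack} follows.
\medskip

\noindent{\bf(ii)a.} On balls centered at the point, the ascent is of order $r^k$ and the descent is $\mathrm o(r^k)$.
\medskip

\noindent{\bf(ii)b.} Here $F=-x^4+2x^2y^4-2y^8$. On $B((0,u),u^{5/2})$, we have $F(x,y)-F(0,u)=2u^4x^2+\mathrm O(u^{19/2})$ as $u\downarrow0$. The ascent is thus equivalent to $2u^9$, while the descent is $\mathrm O(u^{19/2})$.
\end{proof}

The next lemma is a variant of a classical property of complete polynomials~\cite{Hor55}.

\begin{lemma}\label{lmm:algebra}
Let $P$ be a polynomial with $2\leq\deg P\leq k$. There exist an orthogonal projection $\pi$ and a vector $v$ such that $P(x)=P(\pi x)+v^\top x$ for all $x$, and $\ell_P(x)\to0$ as $\|\pi x\|\to\infty$.
\end{lemma}

\begin{proof}
Let $\mathfrak A$ be the unital algebra generated by the partial derivatives of $P$ of order at least $1$. It is stable under differentiation. Choose orthonormal coordinates in which the linear forms in $\mathfrak A$ are spanned by $x_1,\dots,x_a$, and let $\pi$ be the projection on these coordinates.

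Suppose that all first derivatives of a polynomial $q$ lie in $\R[x_1,\dots,x_a]$. For $j>a$, we then have $\nabla\partial_jq=\partial_j\nabla q=0$. Therefore, for some reals $t_j$,
\begin{equation}\label{eq:split}
q(x)=q(\pi x)+\sum_{j>a}t_jx_j.
\end{equation}
If $\mathfrak A\neq\R[x_1,\dots,x_a]$, this applies to an element $q$ of least degree in $\mathfrak A\setminus\R[x_1,\dots,x_a]$. The sum in \eqref{eq:split} is then a linear form in $\mathfrak A$, so it vanishes, a contradiction.

Hence $\mathfrak A=\R[x_1,\dots,x_a]$, and \eqref{eq:split} applies to $P$. Finally, $x_1,\dots,x_a$ are polynomials in the derivatives of $P$. They are thus bounded on any set where $1/\ell_P$ is bounded.
\end{proof}

The following hitting estimate uses Hopf's barrier function.

\begin{lemma}\label{lmm:hit}
Let $A,A'\geq1$ and $r\in(0,1]$. There exist $\eta,p_0\in(0,1]$ and $T>0$ with the following property. Let $Z$ be a $(2A+1,\eta)$-walk for a function whose gradient is bounded by $A'$ on $B(0,2A+1)$, and let $z_0\in B(0,A)$ be $\cF_0$-measurable. Then there is a stopping time $\tau$ such that
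\begin{equation*}
h\tau\leq T,\qquad\max_{n\leq\tau}\|Z_n\|\leq2A+2,\qquad\Pb\big(Z_\tau\in B(z_0,r)\,\big|\,\cF_0\big)\geq p_0.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\sigma\geq0$ be the first time at which $Z$ is outside $\{r<\|z-z_0\|\leq A+1\}$, and let $\psi(z)=\exp(-a\|z-z_0\|^2)$. On $\{n\leq\sigma\}$, \eqref{eq:walk} gives $\|\E_{n-1}[\Delta Z_n]\|\leq Dh$, with $D=c(A'+1)+1$. By Taylor's formula,
\begin{equation*}
\E_{n-1}[\psi(Z_n)]-\psi(Z_{n-1})
\geq h\Big(\psi(Z_{n-1})\big(2a^2\lambda r^2-am\Lambda-2a(A+1)D\big)-C_a\eta\Big),
\end{equation*}
where $C_a$ does not depend on $\eta$. Choose $a$ large, then $\eta$ small, so that the right hand side is at least $c_0h$. Then $\E_0[h\sigma]\leq1/c_0$. For $\tau=\sigma\wedge\lfloor T/h\rfloor$, optional stopping and Markov's inequality give
\begin{equation*}
\mathrm e^{-aA^2}\leq\E_0[\psi(Z_\tau)]
\leq\Pb\big(Z_\tau\in B(z_0,r)\,\big|\,\cF_0\big)+\frac1{c_0T}+\mathrm e^{-a(A+1)^2}.
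\end{equation*}
It remains to take $T$ large.
\end{proof}

\begin{lemma}\label{lmm:Psi}
Let $\beta\in(\frac12,1)$, $\epsilon>0$ and $\psi'(y)=(\epsilon^2+y^2)^{-\beta}$. For a constant $C$ that only depends on $\beta$,
\begin{equation*}
\psi(y+t)-\psi(y)\leq\psi'(y)\big(t+Ct^2/\epsilon\big),\quad y,t\in\R.
\end{equation*}
\end{lemma}

\begin{proof}
Let $w=(\epsilon^2+y^2)^{1/2}\geq\epsilon$. If $|t|\leq w/2$, then $|\psi''|\leq16\psi'(y)/w$ between $y$ and $y+t$, and Taylor's formula applies. If $|t|>w/2$, then $|t|\leq2t^2/\epsilon$, and the left hand side is at most $C\epsilon^{1-2\beta}\leq Cw^{2-2\beta}/\epsilon\leq4C\psi'(y)t^2/\epsilon$.
\end{proof}

\begin{lemma}\label{lmm:ball}
Let $q$ be a nonzero polynomial. There exist $r,c_1>0$ such that, for every $x$, there is $y\in B(0,1)$ with $|q|\geq c_1$ on $B(x+y,3r)$.
\end{lemma}

\begin{proof}
Let $A_x$ be the maximum of $|q(x+\cdot)|$ on $B(0,1)$, attained at $y$. The top degree coefficients of $q(x+\cdot)$ do not depend on $x$. By equivalence of norms on polynomials of bounded degree, $A_x\geq2c_1$ and $\|\nabla q(x+\cdot)\|\leq CA_x$ on $B(0,2)$, uniformly in $x$. Take $3r=1\wedge(2C)^{-1}$.
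\end{proof}

\end{document}
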